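# A Sharp Noise Threshold for Spectral Seriation with Generalized Laplacians in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral seriation estimates the phases of $n$ noisy points on a closed curve in $\mathbb R^p$ from two eigenvectors of a Gaussian-kernel graph Laplacian. We determine the noise level at which it breaks down, and how this level depends on the degree exponent $\alpha\in[0,1]$. We assume uniform phases, isotropic Gaussian noise of variance $\sigma^2$, a dimension that is at least a power of $n$, and a bandwidth $h=n^{-\eta+o(1)}$ with $0<\eta\le1/6$. The governing parameter is $\beta=\lim\sigma^2h^{-2}\sqrt{p/\log n}$, which we take in $(0,2\sqrt{(1-\eta)/3})$. In this range, noise distorts individual affinities by powers of $n$.

We prove an all-or-nothing transition. Below an explicit threshold, the phase error tends to zero. Above it, each of the two eigenvectors localizes on one or two observations, and the error tends to $\pi/\sqrt3$, the error of a constant guess. With self-loops, the extra-normalized and graph-difference Laplacians have the same threshold for every $\alpha$. Without self-loops, the extra-normalized Laplacian has a strictly larger threshold that depends on $\alpha$. At $\eta=1/9$, the best exponent lies strictly between $0$ and $1$.

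*Keywords:* phase recovery; spectral seriation; generalized graph Laplacians; high-dimensional noise; eigenvector localization; sharp threshold.

## 1 Introduction

Images of a rotating object and expression profiles of cycling cells are often modeled as noisy points on a closed curve. Spectral seriation recovers the position of each point on the curve, its *phase*, as the polar angle of a two-dimensional Laplacian embedding [2]. In these applications the dimension is large, and every coordinate adds noise to the distances from which the graph is built.

Wu, Wang and Lv [1] study Laplacians derived from the reweighted affinity $D^{-\alpha}SD^{-\alpha}$. Their experiments favor an extra-normalized construction with an intermediate value of $\alpha$. Their error bound assumes a bound on the difference between the observed and expected Laplacians. They leave that difference uncontrolled, because the affinities are dependent and pass through two normalizations. Their assumptions also force $p\sigma^2/h^2=O(\log n)$ when $\sigma\le h$, and $\alpha$ enters their bound explicitly only through a factor $1+\alpha$.

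This leaves a basic question: *how much high-dimensional noise can spectral seriation tolerate, and does degree normalization change the answer?*

### 1.1 Our contributions

All results hold under Assumptions 1–2 below. These require uniform phases, isotropic Gaussian noise, $p\ge n^{c_0}$, $h=n^{-\eta+o(1)}$ with $0<\eta\le1/6$, and $0<\beta<2\sqrt{(1-\eta)/3}$.

First, we find the exact breakdown point of the algorithm of [1], with no assumption on perturbations or eigengaps. It occurs at $p\asymp(h/\sigma)^4\log n$, whereas the assumptions of [1] stop at order $(h/\sigma)^2\log n$.

Second, we find the exact breakdown point after the diagonal of $S$ is removed, for every $\alpha\in[0,1]$. At the bandwidth suggested by the bound in [1], the choice $\alpha=1/2$ tolerates more noise than either $\alpha=0$ or $\alpha=1$. It tolerates more than fourteen times the dimension allowed with self-loops.

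Third, we prove that the phase estimator itself fails above the threshold. Localization alone would not imply this, since the estimator rescales every row of the embedding and could use the small entries of a localized eigenvector. We show that these entries are almost all equal to leading order.

### 1.2 Related works

The extra-normalized Laplacian is the symmetric form of the diffusion-map operator [3]. El Karoui [4] described kernel matrices under high-dimensional noise, and El Karoui and Wu [5] proposed removing the diagonal. Ding and Wu [6] study the effects of signal strength and bandwidth when $p\asymp n$. Landa, Coifman and Kluger [7] and Landa and Cheng [8] prove entrywise robustness of doubly stochastic scaling at a fixed bandwidth. Ageev and Aizenbud [9] allow arbitrary noise whose norm is small relative to $h$.

Entrywise comparison with clean affinities requires $\sigma^2\sqrt{p\log n}/h^2\to0$ in our model. Here that quantity is of order $\log n$. To our knowledge, no exact threshold was previously known in this regime.

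Several ideas come from other settings. The degrees resemble partition functions of the random energy model [10], a connection used for kernel density estimators in [11]. Localization at low-degree vertices appears in [12]. A dichotomy between spectral homogenization and localization is known for independent conductances on a lattice [13]. Comparison of Dirichlet forms through cell averages follows [14].

## 2 Problem setup and spectral seriation

We observe $Z_i=X(t_i)+\sigma z_i\in\mathbb R^p$ for $i\in[n]$. The curve $X$ and the parameters $p,\sigma,h$ may depend on $n$. Let $d$ be the distance on $\mathbb R/2\pi\mathbb Z$.

**Assumption 1.** The curve $X$ is $2\pi$-periodic and $C^2$. For a fixed $C_0$, it satisfies $\|X'\|=1$, $\|X''\|\le C_0$ and $\|X(t)-X(t')\|\ge d(t,t')/C_0$. The variables $t_i\sim\mathrm{Unif}[0,2\pi)$ and $z_i\sim N(0,I_p)$ are all independent.

**Assumption 2.** For fixed $c_0>0$ and $\eta\in(0,1/6]$, we have $p\ge n^{c_0}$, $h=n^{-\eta+o(1)}$, and
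$$\beta_n:=\frac{\sigma^2}{h^2}\sqrt{\frac p{\log n}}\longrightarrow\beta\in(0,\bar\beta),\qquad\bar\beta:=2\sqrt{\frac{1-\eta}3}.$$

Given a Laplacian with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, let $F_+,F_-$ be orthonormal eigenvectors for $\lambda_2,\lambda_3$. The estimate $\hat t_i$ is the polar angle of $(F_+(i),F_-(i))$. We use the loss of [1],
$$\mathrm{Error}(\hat t,t)=\min_{r=\pm1,\ t_0}\Big\{\frac1n\sum_i d(\hat t_i,rt_i+t_0)^2\Big\}^{1/2}.$$

## 3 Generalized Laplacians with and without self-loops

Let $S_{ij}=\exp(-\|Z_i-Z_j\|^2/2h^2)$, $D=\mathrm{diag}(S\mathbf1)$, $S_\alpha=D^{-\alpha}SD^{-\alpha}$ and $\widetilde D=\mathrm{diag}(S_\alpha\mathbf1)$.

**With self-loops.** The extra-normalized and graph-difference Laplacians of [1] are
$$L_{ng}(\alpha)=I-\widetilde D^{-1/2}S_\alpha\widetilde D^{-1/2},\qquad L_g(\alpha)=D^{-\alpha}(D-S)D^{-\alpha}.$$
The standard normalized Laplacian is $L_{ng}(0)$.

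**Without self-loops.** We write $L^\circ_{ng}(\alpha)$ for the extra-normalized Laplacian obtained by setting $S_{ii}=0$ before any degrees are computed.

## 4 Theoretical guarantees

### 4.1 Definitions

Fix $\alpha\in[0,1]$, and put $\gamma=1-\alpha$ and $\varkappa^2=1-\eta/2$. Define
$$\phi_g(\xi,y)=\beta(y+g\xi)-(1-\eta)-\frac{\beta^2}2-\frac{g^2\beta^2}4,\qquad \Phi=\phi_\gamma-\alpha(\phi_1)_+,$$
$$\Delta=\max\{\Phi(\xi,y):\ \xi^2+y^2/4\le\varkappa^2\}.\tag{1}$$
For $x\in[0,\alpha]$, let
$$P_x=(1-x)(1-\eta)+2\eta,\qquad Q_x=2-3x+\gamma^2,\qquad R_x=\sqrt{(\gamma-x)^2+4(1-x)^2}.$$
The two thresholds are
$$\beta_{\rm loop}=2\big(\sqrt{1+2\eta}-1\big),\qquad \beta_c(\alpha)=\max_{0\le x\le\alpha}\frac{2P_x}{\varkappa R_x+\sqrt{\varkappa^2R_x^2-P_xQ_x}}.\tag{2}$$

### 4.2 Main results

**Proposition 1 (The thresholds).** *Let $0<\eta\le1/6$ and $\alpha\in[0,1]$. Then $\beta_{\rm loop}<\beta_c(\alpha)<\bar\beta$. For $0<\beta<\bar\beta$, the numbers $\Delta-2\eta$ and $\beta-\beta_c(\alpha)$ have the same sign. If $\eta=1/9$, then $\beta_c(0)<0.67$, $\beta_c(1)<0.72$ and $\beta_c(1/2)>0.81$.*

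All limits below are in probability.

**Theorem 1 (With self-loops).** *Let Assumptions 1–2 hold, fix $\alpha\in[0,1]$, and use either $L_{ng}(\alpha)$ or $L_g(\alpha)$.*

1. *If $\beta<\beta_{\rm loop}$, then $\mathrm{Error}(\hat t,t)\to0$.*
2. *If $\beta_{\rm loop}<\beta<\bar\beta$, then $\mathrm{Error}(\hat t,t)\to\pi/\sqrt3$. Each of $F_+,F_-$ has $1-o(1)$ of its squared norm on one observation.*

**Theorem 2 (Without self-loops).** *Let Assumptions 1–2 hold, fix $\alpha\in[0,1]$, and use $L^\circ_{ng}(\alpha)$.*

1. *If $\beta<\beta_c(\alpha)$, then $\mathrm{Error}(\hat t,t)\to0$, and $2\lambda_k/h^2\to\lfloor k/2\rfloor^2$ for every fixed $k$.*
2. *If $\beta_c(\alpha)<\beta<\bar\beta$, then $\mathrm{Error}(\hat t,t)\to\pi/\sqrt3$, and $\lambda_2,\lambda_3=n^{-\Delta+o(1)}$. Each of $F_+,F_-$ has $1-o(1)$ of its squared norm on two observations.*

The proofs are in Appendix A.

*Remark 1.* The random walk on the data needs time $h^{-2}=n^{2\eta+o(1)}$ to travel around the curve. The transition occurs when some small set holds the walk for longer. With self-loops, this set is an observation with an unusually long noise vector, and its relative holding time is $n^{\beta+\beta^2/4+o(1)}$. Without self-loops, it is a pair with unusually aligned noise vectors, and its holding time is $n^{\Delta+o(1)}$.

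*Remark 2.* The thresholds concern these algorithms at a given bandwidth. They are not information-theoretic limits, since enlarging $h$ lowers $\beta$. The restriction $\beta<\bar\beta$ gives a law of large numbers for a typical degree, which our proof needs. Above the thresholds we make no claim about the ordering error.

## 5 The role of $\alpha$

The bound of [1] suggests $\eta=1/9$. There $\beta_{\rm loop}\approx0.21$, and numerical evaluation of (2) gives the following values.

| $\alpha$ | 0 | 0.25 | 0.5 | 0.6 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| $\beta_c(\alpha)$ | 0.66 | 0.74 | 0.81 | 0.79 | 0.75 | 0.71 |

The tolerated dimension is proportional to the square of the threshold. Two effects compete in (1). An unusually heavy edge inflates the degrees of its endpoints, so normalization suppresses it. Normalization also promotes observations with long noise vectors, and an edge between two of these can be heavy after reweighting without dominating their original degrees.

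## 6 Conclusion

Under Assumptions 1–2, spectral seriation survives polynomial distortion of its affinities and then fails abruptly because of a few observations. Self-loops make the threshold independent of $\alpha$. Removing them raises the threshold and makes the choice of $\alpha$ matter. The range $\beta\ge\bar\beta$, the critical window, non-uniform sampling and heteroscedastic noise are not treated here.

## Appendix A. Technical lemmas and proofs

Write $\ell=\log n$ and $d_{ij}=d(t_i,t_j)$. The positive constants $c,C$ may change from line to line and depend only on $\eta,\beta,\alpha,c_0,C_0$. They do not depend on the small fixed parameters $\epsilon,\theta$ used below. The constant $c_\epsilon>0$ may depend on $\epsilon$. Statements about the sample hold with probability tending to one, simultaneously for all indices and vectors.

### A.1 Reduction to a weighted graph

Put
$$\xi_i=\frac{p-\|z_i\|^2}{2\sqrt{p\ell}},\qquad\omega_i=\frac{z_i}{\|z_i\|},\qquad y_{ij}=\sqrt{p/\ell}\,\langle\omega_i,\omega_j\rangle.$$
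The variables $t_i,\xi_i,\omega_i$ are independent. The chi-square and beta densities show that, uniformly on bounded sets, $\xi_i$ and $y_{ij}$ have densities $n^{-\xi^2+o(1)}$ and $n^{-y^2/2+o(1)}$. Also $\mathbb En^{u\xi_i}=n^{u^2/4+o(1)}$ and $\mathbb En^{uy_{ij}}=n^{u^2/2+o(1)}$ for bounded $u$. Union bounds give
$$|\xi_i|\le1+o(1),\qquad|y_{ij}|\le3,\qquad \xi_i^2+\xi_j^2+y_{ij}^2/2\le2-\eta+o(1)\ \text{ if }d_{ij}\le h\ell.\tag{3}$$

Let $K_{ij}$ and $G_{ij}$ be $e^{-d_{ij}^2/2h^2}\mathbf1\{d_{ij}\le h\ell\}$ and $n^{\beta_ny_{ij}}$, each divided by its expectation. With $a_i=n^{\beta_n\xi_i}$, define
$$b_i=\frac{a_i^\gamma}{n\mathbb Ea_i^\gamma},\quad U_{ij}=\frac{a_jK_{ij}G_{ij}}{n\mathbb Ea_j},\quad V_{ij}=b_jK_{ij}G_{ij},\quad\rho_i=\sum_{j\ne i}U_{ij},\quad w_i=b_i\rho_i^{-\alpha}.$$
For $d_{ij}\le h\ell$, let $\tilde y_{ij}=y_{ij}-d_{ij}^2/(2h^2\beta_n\ell)$. For bounded arguments,
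$$U_{ij}=n^{\phi_1(\xi_j,\tilde y_{ij})+o(1)},\qquad V_{ij}=n^{\phi_\gamma(\xi_j,\tilde y_{ij})+o(1)}.\tag{4}$$

**Lemma 1.** *Let $W_{ij}$ be $U_{ij}$, $V_{ij}$, $V_{ij}d_{ij}^2/h^2$ or $K_{ij}G_{ij}/n$. For small $\epsilon$:*

- *(a) Given observation $i$, $\ n\mathbb P(W_{ij}>n^{-\epsilon})\le n^{-c}$ and $\mathbb E|\sum_jW_{ij}-1|\le n^{-c}$.*
- *(b) For all $i$, $\ \sum_jW_{ij}\mathbf1\{W_{ij}\le n^{-\epsilon}\}=1+O(n^{-\epsilon/3})$ and $\sum_j\min(W_{ij},1)\le C\ell$.*

*In particular, $\rho_i\ge1-n^{-c}$ for all $i$.*

*Proof.* Given observation $i$, the $W_{ij}$ are i.i.d., and $n\mathbb EW_{ij}=1+O(n^{-c})$. Since $3\beta^2/4<1-\eta$, a small fixed $\delta>0$ gives
$$n\mathbb EW_{ij}^{1+\delta}\le n^{-\delta(1-\eta)+3\delta(1+\delta)\beta^2/4+o(1)}\le n^{-c}.$$
Hence $n\mathbb P(W_{ij}>n^{-\epsilon})$ and $n\mathbb E[W_{ij};W_{ij}>n^{-\epsilon}]$ are at most $n^{-c}$. The truncated sum has variance $O(n^{-\epsilon})$. Using this with one fixed $\epsilon$ completes (a). Bernstein's inequality and a union bound give (b). ∎

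Each Laplacian in Section 3 has the form $M^{-1/2}\mathcal LM^{-1/2}$, where $M=\mathrm{diag}(m_i)$ and $(\mathcal Lg)_i=\sum_{j\ne i}q_{ij}(g_i-g_j)$. Its eigenvectors are $M^{1/2}f$ with $\mathcal Lf=\lambda Mf$. The factor $M^{1/2}$ does not affect the phases. Write $\mathcal E(g)=g^\top\mathcal Lg$.

**Lemma 2.** *Without self-loops, after a common rescaling of $q$ and $m$,*
$$q_{ij}=(1+O(n^{-c}))\,w_iw_jK_{ij}G_{ij}+O(e^{-c\ell^2}),\qquad m_i=\sum_{j\ne i}q_{ij}.\tag{5}$$
*With self-loops, after separate rescalings, $q_{ij}$ is given by this formula with $\alpha=0$, and $m_i=(1+O(n^{-c}))/n$.*

*Proof.* Let $s=\sigma^2/h^2\le n^{-c}$. We have
$$e^{-s\|z_i-z_j\|^2/2}=e^{-sp}a_ia_j\,n^{\beta_ny_{ij}}\big(1+O(\ell^{3/2}p^{-1/2})\big).$$
The signal–noise cross term in $\log S_{ij}$ is $O(\sqrt{s\ell}\,d_{ij}/h)$. Also $\|X(t_i)-X(t_j)\|^2$ equals $d_{ij}^2+O(d_{ij}^4)$ and is at least $d_{ij}^2/C_0^2$. Thus, for $i\ne j$,
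$$S_{ij}\propto a_ia_jG_{ij}\{(1+O(n^{-c}))K_{ij}+O(e^{-c\ell^2})\}.$$
All $a_i,G_{ij},\rho_i$ lie in $[n^{-C},n^C]$. Without self-loops, $D_{ii}\propto a_i\rho_i(1+O(n^{-c}))$, which gives (5). With self-loops, $S_{ij}\le e^{-sp}n^C$ for $i\neq j$, and $sp\ge n^c$. Hence $D_{ii}$ and $\widetilde D_{ii}$ are $1+O(n^{-c})$. ∎

From now on, in the case with self-loops we set $\alpha=0$ and $\gamma=1$ in all formulas.

We suppress the additive term in (5). It changes each quadratic form below by at most $e^{-c\ell^2}\mathrm{osc}(g)^2$. This is negligible, because Lemma 5, whose proof uses only lower bounds on edges, gives $\mathrm{osc}(g)^2\le n^C\mathcal E(g)$.

### A.2 The variational problem and the proof of Proposition 1

Let $\xi_0=(1-\eta)/\beta-\beta/4$. Then
$$\phi_1=\beta(y+\xi-\beta-\xi_0),\qquad\phi_\gamma=\phi_1-\alpha\beta\{\xi-(1+\gamma)\beta/4\}.\tag{6}$$

**Lemma 3.**

- *(a) We have $\xi_0>\beta/2$ and $1-\xi_0<\min(1,\beta)/2$.*
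- *(b) If $\xi_0<1$, then $(1-\xi_0)^2/2<\Delta$.*
- *(c) The maximizer $(\xi^*,y^*)$ in (1) is unique, lies on the boundary, and has $\xi^*\le1/\sqrt5$. If $\xi_1,\xi_2\le1$ and $\xi_1^2+\xi_2^2+y^2/2\le2-\eta$, then*
$$\frac12\sum_{k=1}^2\Big\{\Phi(\xi_k,y)+\frac{(\xi_k-\xi_0)_+^2}2\Big\}\le\Delta-c\,\|(\xi_1,\xi_2,y)-(\xi^*,\xi^*,y^*)\|^2.$$

*Proof.* (a) The first inequality is equivalent to $\beta<\bar\beta$, and it gives the second when $\beta\ge1$. When $\beta\le1$, we have $\xi_0+\beta/2\ge5/(6\beta)+\beta/4>1$.

(b) Put $\delta=1-\xi_0>0$. We claim $0.9+3\delta/4>\beta$. This is clear for $\beta\le0.9$. On $[0.9,1.16]$, use $\delta\ge1-1/\beta+\beta/4$, concavity and the two endpoints. At the feasible point $(0,1.9)$ it follows that $\phi_1>\beta\delta/4>\delta^2/2$. Therefore $\Phi=\gamma\phi_1+(1-\gamma^2)\beta^2/4>\delta^2/2$.

(c) Since $\Phi=\min_{0\le x\le\alpha}(\phi_\gamma-x\phi_1)$, the minimax theorem gives
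$$\Delta-2\eta=\min_{0\le x\le\alpha}\{\beta\varkappa R_x-P_x-Q_x\beta^2/4\}.\tag{7}$$
Fix a minimizing $x$ and put $R=R_x$. If $x\le1/2$, then $R\ge1$. Otherwise $R^2\ge(2x-1)^2+(2-2x)^2\ge1/2$. The affine majorant $\phi_\gamma-x\phi_1$ therefore has a unique maximizer on the ellipse. It must also be the maximizer of $\Phi$, so $\xi^*=\varkappa(\gamma-x)/R\le1/\sqrt5$.

Put $v=(\xi_1/\sqrt2,\xi_2/\sqrt2,y/2)$, and define $v^*$ likewise. As $\|v\|\le\varkappa=\|v^*\|$, the majorant gives
$$\frac12\sum_k\Phi(\xi_k,y)\le\Delta-\frac{\beta R}{\varkappa}(\varkappa^2-\langle v,v^*\rangle)\le\Delta-\frac{\beta R}4\sum_k(\xi_k-\xi^*)^2-\frac{\beta R}8(y-y^*)^2.$$
If $\xi^*>0$, then $x<1/2$. So $R(1-\xi^*)^2\ge0.3$ in all cases. By (a), $\xi^*<\xi_0$ and $(1-\xi_0)_+^2\le\beta/4$. For $\xi\le1$ we obtain
$$(\xi-\xi_0)_+^2\le\frac{(1-\xi_0)_+^2}{(1-\xi^*)^2}(\xi-\xi^*)^2\le\frac56\beta R(\xi-\xi^*)^2.$$
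This proves (c). ∎

*Proof of Proposition 1.* Divide the expression in braces in (7) by $\beta$. Its derivative is $P_x/\beta^2-Q_x/4$, which is positive on $(0,\bar\beta]$ because $Q_x\le3(1-x)$. The expression is negative for small $\beta$.

At $\beta=\bar\beta$ we have $\beta^2\ge10/9$ and $2\eta=2-3\beta^2/2$. The points $(\pm0.1,1.9)$ are feasible and have $\phi_1>0$, so $\Phi$ is concave in $\gamma$ at each of them. The quantity $\Phi-2\eta$ takes the following positive values:

- $0.1\beta+1.75\beta^2-2$ at $\gamma=0$, $\xi=-0.1$;
- $0.95\beta+15\beta^2/16-2$ at $\gamma=1/2$, for both points;
- $2\beta-2$ at $\gamma=1$, $\xi=0.1$.

Thus $\Delta>2\eta$ at $\bar\beta$. Each expression in (7) has exactly one root in $(0,\bar\beta)$, and (2) is the largest of these roots. This proves the claim about signs. Taking $x=0$ gives $\beta_c(\alpha)\ge2/(\sqrt5+\sqrt2)>0.54$, whereas $\beta_{\rm loop}<0.31$.

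Let $\eta=1/9$. The bounds on $\beta_c(0)$ and $\beta_c(1/2)$ follow from (2) with $x=0$ and $x=1/2$. For $\alpha=1$ and $\beta=0.72$, the feasible point $(-0.15,1.91)$ has $\Phi>0.227>2/9$. ∎

### A.3 Comparison with the circle

Divide the circle into $N=\lceil n^\epsilon/h\rceil$ equal cells, and let $A(i)$ be the cell containing $t_i$. The *candidates* in a cell $A$ are its vertices with $|\xi_j-\gamma\beta/2|\le\epsilon$. The *core* $\mathcal C_A$ consists of the candidates with $\max_kU_{jk}\le n^{-\epsilon}$. By Lemma 1, core vertices have $\rho_j=1+O(n^{-c_\epsilon})$.

For any vertex $i$ and any cell $B\ne A(i)$, define the *links* of $i$ in $B$ by
$$J_{iB}=\{j\in\mathcal C_B:|y_{ij}-\bar y_i|\le\epsilon\},\qquad\bar y_i=\beta-\big(\xi_i-\xi_0+(1+2/\beta)\epsilon\big)_+.$$
By Lemma 3(a), $\bar y_i\ge\beta/3$, and $\bar y_i=\beta$ if $i$ is a candidate or $\xi_i\le1/2$. By (4) and (6),
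$$y_{ij}\le\bar y_i+\epsilon\quad\Longrightarrow\quad U_{ji}\le n^{-\epsilon}\ \text{ and }\ V_{ji}\le n^{-\epsilon}.\tag{8}$$
For the second bound, use $\phi_\gamma\le\phi_1$ when $\xi_i\ge\beta/2$, and monotonicity in $\xi_i$ otherwise.

**Lemma 4.** *We have $\sum_{j\in\mathcal C_A}b_j=(1+O(n^{-c_\epsilon}))/N$ and*
$$\sum_{j\in J_{iB}}b_jG_{ij}=\frac{1+O(n^{-c_\epsilon})}N\,\mathbb E[G;\,|y-\bar y_i|\le\epsilon].$$
*The expectation, taken with $\bar y_i$ fixed, is at least $n^{-(\xi_i-\xi_0)_+^2/2-C\epsilon}$. It is $1-O(n^{-c_\epsilon})$ when $\bar y_i=\beta$.*

*Proof.* Tilting by $a^\gamma$ concentrates $\xi$ at $\gamma\beta/2$, and tilting by $G$ concentrates $y$ at $\beta$. Together with the density of $y$, this gives the bounds on the expectation.

Each cell has $n^{1-\eta-\gamma^2\beta^2/4+O(\epsilon)}$ candidates. The expected number in the window $|y_{ij}-\bar y_i|\le\epsilon$ is at least $n^{1-\eta-3\beta^2/4-C\epsilon}\ge n^c$. Their summands agree within a factor $n^{C\epsilon}$. Chernoff's inequality therefore proves both formulas with all candidates in place of the core. It remains to show that passing to the core removes at most a fraction $n^{-c}$ of each set.

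Condition on all phases and norms. The event $U_{jk}>n^{-\epsilon}$ has the form $y_{jk}>u_{jk}$, where $u_{jk}\ge\beta+\xi_0-\xi_k-C\epsilon\ge\beta/3$. So each of its conditional probabilities is at most $n^{-c}$. Given $t_j$, these probabilities are independent over $k$, and their sum has mean at most $n^{-c}$ by Lemma 1(a). Chernoff's inequality, applied to the terms with $\xi_k\le1+\epsilon$, gives
$$\sum_k\mathbb P(y_{jk}>u_{jk}\mid t,\xi)\le n^{-c}\quad\text{for every }j.\tag{9}$$

Now condition also on $\omega_i$. By (8), $i$ itself removes no vertex from its window. By (3), we need only consider $k$ with $|y_{ik}|\le3$ and $u_{jk}\le3$. Put $u=\bar y_i-\epsilon$. The spherical tail bound in the direction $u\omega_i+u_{jk}\omega_k$ gives
$$\mathbb P(y_{ij}\ge u,\ y_{jk}>u_{jk}\mid\omega_i,\omega_k)\le n^{-(u^2+u_{jk}^2)/2+o(1)}.$$
Reveal the remaining directions in increasing order of index. Given the past, the probability that $j$ is in the window and is removed by such a $k<j$ is, by (9), at most $n^{-c}$ times the probability of the window. Binomial domination bounds the number of these $j$, with failure probability at most $n^{-5}$. Revealing in decreasing order handles $k>j$. The same argument without the window handles the whole cell. A union bound finishes the proof. ∎

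Sum Lemma 4 over $B$, using one fixed small value of $\epsilon$, and apply (8). This gives a consequence whose constant does not depend on later choices of $\epsilon$. Every $i$ with $\xi_i\le1/2$ has a set $J_i$ such that
$$\sum_{j\in J_i}q_{ij}\ge(1-n^{-c})w_i,\qquad\text{and}\qquad\xi_j<\xi_0,\quad V_{ji}\le n^{-c}\quad(j\in J_i).\tag{10}$$

For $g\in\mathbb R^n$, let $\bar g_A$ and $v_A$ be its $b$-weighted mean and variance on $\mathcal C_A$. Put
$$e_i=g_i-\bar g_{A(i)},\qquad\kappa_i=w_i\,n^{-(\xi_i-\xi_0)_+^2/2}.$$
Let $K_{AB}$ be the infimum of the kernel $K$ over $A\times B$, and define
$$\bar{\mathcal E}(\bar g)=\frac1{2N^2}\sum_{A\ne B}K_{AB}(\bar g_A-\bar g_B)^2.$$
This form is circulant. With respect to the uniform probability on cells, Riemann sums and the Dirichlet kernel formula show that its Fourier eigenvalues satisfy
$$\bar\lambda_k=(1+o(1))k^2h^2/2\ \text{ for fixed }k,\qquad\bar\lambda_k\ge c\min(k^2h^2,1)\ \text{ for }|k|\le N/2.\tag{11}$$

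**Lemma 5.** *For every $g$, with $d(A,B)$ the distance between cell centers,*
$$\bar{\mathcal E}(\bar g)+\frac1N\sum_Av_A\le(1+o(1))\mathcal E(g),\tag{12}$$
$$(\bar g_A-\bar g_B)^2\le C\{d(A,B)h^{-2}+N\}\mathcal E(g),\tag{13}$$
$$\sum_i\kappa_ie_i^2\le n^{C\epsilon}\mathcal E(g).\tag{14}$$

*Proof.* Let $\Gamma_{ij}=G_{ij}\mathbf1\{|y_{ij}-\beta|\le\epsilon\}\le H:=n^{\beta^2/2+C\epsilon}$, and let $\psi=\Gamma-\mathbb E\Gamma$. We first bound the matrix $\Psi=(\psi_{ij})$ between the candidates of two distinct cells, conditionally on all phases and norms. Let $n_0$ be the largest number of candidates in a cell, so $n_0\ge n^cH$.

The integral operator $\mathcal T$ with kernel $\psi$ on the sphere annihilates constants. By the Funk–Hecke formula, its other eigenvalues are $\mathbb E[\Gamma\,\mathsf P_k(\langle\omega,\omega'\rangle)]$, where $\mathsf P_k$ is the normalized Gegenbauer polynomial. Laplace's formula is $\mathsf P_k(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,\zeta)^k$, with $\zeta$ a coordinate of a uniform point on $\mathbb S^{p-2}$. It gives $|\mathsf P_k(u)|\le|u|+(p-1)^{-1/2}$ for $k\ge1$. Hence $\|\mathcal T\|\le C\sqrt{\ell/p}$.

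We use the moment form of Rudelson's inequality [15]. For at most $n$ independent vectors $x_j$ in a Hilbert space and any fixed $r\ge1$,
$$\Big\|\,\big\|\textstyle\sum_jx_j\otimes x_j\big\|\,\Big\|_{L^r}\le C_r\Big(\big\|\sum_j\mathbb Ex_j\otimes x_j\big\|+\ell\,\big\|\max_j\|x_j\|^2\big\|_{L^r}\Big).$$
Apply it to the functions $\psi(\cdot,\omega_j)$, whose squared $L^2$ norms are at most $H$. Their Gram matrix $\Sigma$ has norm $O(n_0\ell/p+H\ell)$ in $L^r$.

Given the column directions, the rows of $\Psi$ are independent with second moment matrix $\Sigma$. By Chernoff's inequality, the maximum squared row norm is $O(n_0H)$ in $L^r$. A second application gives $\|\Psi\|^2=O(n_0^2\ell/p+n_0H\ell)$ in $L^r$. Taking $r$ large yields $\|\Psi\|\le n^{-c}n_0$ for all pairs of cells. This bound passes to the core submatrices.

Let $\pi_i$ be the weights $b_i$ normalized on each core, so $\pi_i\le n^{C\epsilon}/n_0$. We claim
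$$\sum_{i\in\mathcal C_A,\,j\in\mathcal C_B}\pi_i\pi_j\Gamma_{ij}(g_i-g_j)^2\ge(1-o(1))\{(\bar g_A-\bar g_B)^2+v_A+v_B\}.$$
To see this, subtract a constant so that $\bar g_B=0$, and expand the square. Lemma 4 makes the weighted row and column sums $1+o(1)$. The bound on $\Psi$ makes the cross term negligible. Multiplying by $K_{AB}/(2N^2)$ and summing proves (12).

Cauchy–Schwarz in the Fourier basis, with (11) and (12), gives (13).

For (14), take the links of $i$ in the cell $B$ following $A(i)$. By Lemma 4, their total weight is at least $n^{-C\epsilon}\kappa_i$. Thus
$$\kappa_ie_i^2\le n^{C\epsilon}\sum_{j\in J_{iB}}q_{ij}\{(g_i-g_j)^2+e_j^2+(\bar g_{A(i)}-\bar g_B)^2\}.$$
By (8) and Lemma 1(b), the links arriving at a fixed $j$ have total weight at most $Cb_j$. Summing over $i$ and applying (12) proves (14). ∎

### A.4 The vertex masses

In the case with self-loops, redefine $\Delta=\beta+\beta^2/4$. Lemma 3(b) remains true by Lemma 3(a). In both cases, the claimed threshold is now the point where $\Delta=2\eta$.

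Suppose $\Delta>2\eta$, and fix a small $\theta>0$. We define a *trap* as follows.

- With self-loops, a trap is a singleton $\{i\}$ with $|\xi_i+1|\le\theta$.
- Without self-loops, it is a pair $\{i,j\}$ with $d_{ij}\le h\ell$ and $\|(\xi_i,\xi_j,\tilde y_{ij})-(\xi^*,\xi^*,y^*)\|_\infty\le\theta$.

Put $\nu_i=w_i+m_i\mathbf1\{i\text{ is in no trap}\}$.

**Lemma 6.**

- *(a) We have $\sum_{i\ne j}q_{ij}=1+o(1)$ and $\sum_A|m(A)-1/N|\le n^{-c}$. The last bound also holds with $b$ in place of $m$.*
- *(b) For every $g$, $\ \sum_i(m_i+w_i)e_i^2\le n^{\max(\Delta,\eta)+C\epsilon}\mathcal E(g)$.*
- *(c) If $\Delta>2\eta$ and $\epsilon\le\theta^3$, then $\sum_i\nu_ie_i^2\le n^{\Delta-c\theta^2}\mathcal E(g)$ for every $g$.*
- *(d) Without self-loops, there is a set $I$ of $n-o(n)$ vertices such that $n^{-1}\sum_{i\in I}q_{ij}/m_i\le C\ell w_j$ for all $j$.*

*Proof.* (a) The moment argument of Lemma 1 applies to $Nb_j\mathbf1\{t_j\in A\}$ and gives the bound for $b$. Call $i$ exceptional if $\rho_i>1+n^{-c_1}$, where $c_1>0$ is a small constant. Lemma 1(a) gives
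$$\mathbb E\sum_ib_i\Big\{\Big|\sum_jV_{ij}-1\Big|+\mathbf1\{i\text{ exceptional}\}\sum_jV_{ij}\Big\}\le n^{-c}.$$
The array $b_iV_{ij}$ is symmetric, and $q_{ij}\le2b_iV_{ij}$. Hence $\sum_i|\sum_jq_{ij}-b_i|\le n^{-c}$. This proves (a) without self-loops. With self-loops, the bound for $m$ is binomial concentration.

(b), (c) The terms containing $w_i$ are covered by (14) and Lemma 3(b). With self-loops,
$$m_i/\kappa_i=n^{-\beta\xi_i+\beta^2/4+(\xi_i-\xi_0)_+^2/2+o(1)}.$$
By Lemma 3(a), the exponent is negative when $\xi_i>\xi_0$. Otherwise it is at most $\Delta+o(1)$, and at most $\Delta-\beta\theta+o(1)$ outside the traps. Apply (14).

Without self-loops, $\rho_i\ge\frac12(1\vee U_{ij})$ gives
$$\frac{q_{ij}}{\sqrt{w_iw_j}}\le C\sqrt{V_{ij}V_{ji}}\,\{(1\vee U_{ij})(1\vee U_{ji})\}^{-\alpha/2}.$$
The right side is nondecreasing in $\tilde y_{ij}$, so we may replace $\tilde y_{ij}$ by its positive part. By (3), (4) and Lemma 3(c),
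$$q_{ij}\le\Lambda\max(\kappa_i,\kappa_j).$$
Here we can take $\Lambda=n^{\max(\Delta,\eta)+\epsilon}$ for all pairs. In (c) we can take $\Lambda=n^{\Delta-c\theta^2}$ for all pairs that are not traps. In both cases $\Lambda\ge n^\eta$ and $w_j\le\Lambda\kappa_j$.

Assign each such pair to an endpoint $j$ with the larger $\kappa$. Since also $q_{ij}\le2w_jV_{ji}$, we have $q_{ij}\le2\Lambda\kappa_j\min(V_{ji},1)$. By Lemma 1(b), the total weight assigned to $j$ is at most $C\ell\Lambda\kappa_j$. Now use
$$e_i^2\le3e_j^2+3(g_i-g_j)^2+3(\bar g_{A(i)}-\bar g_{A(j)})^2.$$
When $d_{ij}\le h\ell$, the last square is at most $n^{\eta+C\epsilon}\mathcal E(g)$ by (13). With (a) and (14), the sum of $q_{ij}(e_i^2+e_j^2)$ over these pairs is at most $n^{C\epsilon}\Lambda\mathcal E(g)$. This proves (b) and (c).

(d) Let $I$ consist of the vertices with $\xi_i\le1/2$ and $\max_jK_{ij}G_{ij}\le n$. Lemma 1(a) gives $|I|=n-o(n)$. For $i\in I$, (10) gives $q_{ij}/m_i\le Cw_jK_{ij}G_{ij}$. Sum over $i$ using Lemma 1(b). ∎

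### A.5 Proof of Theorems 1 and 2 below the threshold

Assume $\Delta<2\eta$, and take $\epsilon$ small. For trigonometric polynomials $u$ of fixed degree and unit norm, Lemmas 1(a) and 6(a) give
$$\sum_im_iu(t_i)^2=\frac1{2\pi}\int u^2+o(1),\qquad\mathcal E(u)\le\frac{h^2}2\Big\{\frac1{2\pi}\int(u')^2+o(1)\Big\}.$$
By the min–max principle, the eigenvalues of $(\mathcal L,M)$ satisfy $\lambda_k\le(\lfloor k/2\rfloor^2+o(1))h^2/2$.

Let $g$ lie in the span of the first $k$ eigenvectors, with $\sum m_ig_i^2=1$. Then $\mathcal E(g)=O(h^2)$, and Lemma 6(b) gives
$$\sum_i(m_i+w_i)e_i^2\le n^{-c}.\tag{15}$$
By (13) and (15), $\bar g$ is bounded. By Lemma 6(a), the map $g\mapsto\bar g$ is therefore asymptotically an isometry on this span. Now (11), (12) and the min–max principle give the matching lower bound on $\lambda_k$.

Let $f_2,f_3$ be the second and third normalized eigenvectors. Their cell averages are asymptotically orthonormal, have means $o(1)$, and have energies at most $(1+o(1))h^2/2$. By (11), there is an $O\in\mathbb O(2)$ such that
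$$(\bar f_2,\bar f_3)=\sqrt2(\cos,\sin)O+o(1)$$
in mean square over the cells. Each cell contains at most $2n/N$ observations.

It remains to show, for $f\in\{f_2,f_3\}$, that $f_i-\bar f_{A(i)}=o(1)$ for all but $o(n)$ vertices. With self-loops, this is (15). Without self-loops, the eigenvalue equation and (13) give
$$(1-\lambda)f_i-\bar f_{A(i)}=\sum_j\frac{q_{ij}}{m_i}e_j+o(1).$$
By Lemma 6(d) and (15), the average absolute value of the sum over $i\in I$ tends to zero. Hence all but $o(n)$ phases have error $o(1)$ after one rotation or reflection. The loss at each point is bounded, so $\mathrm{Error}(\hat t,t)\to0$. ∎

### A.6 Proof of Theorems 1 and 2 above the threshold

Assume $\Delta>2\eta$. Choose $\theta$ small, and then $\epsilon\le\theta^3$. For a trap $T$, put
$$q(T)=\sum_{i\in T,\,k\notin T}q_{ik},\qquad\mu_T=q(T)/m(T).$$

**Lemma 7.**

- *(a) The traps are disjoint, and there are at most $n^{C\theta}$ of them.*
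- *(b) For $i\in T$, $\ \sum_{k\notin T}q_{ik}=(1+O(n^{-c}))w_i$, and $J_i\cap T=\emptyset$.*
- *(c) We have $\mu_T=n^{-\Delta+O(\theta)}$. The values $q(T)$ agree within a factor $n^{C\theta}$, and so do the values $m(T)$.*
- *(d) Distinct traps satisfy $|\log(\mu_T/\mu_{T'})|\ge n^{-C\theta}$.*
- *(e) We have $\lambda_3\le n^{-\Delta+o(1)}$.*

*Proof.* We first treat pairs. Since $\phi_\gamma(\xi^*,y^*)\ge\Delta>0>\phi_\gamma(\xi^*,0)$, we have $y^*>0$. The maximizer is on the boundary, so $2\xi^{*2}+y^{*2}/2=2-\eta$. Thus, on the box defining a trap, the sub-probability density of $(\xi_i,\xi_j,\tilde y_{ij})$ is at most $n^{-2+C\theta}$. The expected number of traps is at most $n^{C\theta}$. The expected number of overlapping traps is at most $n^{-1+\xi^{*2}+C\theta}=o(1)$. This proves (a).

Given observations $i,j$, the sums of $U_{ik}$ and of $V_{ik}$ over $k\ne i,j$ are $1+O(n^{-c})$ except with probability $n^{-c}$. For small $\theta$, this holds for every trap at once. It gives the upper bound in (b), and
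$$\rho_i=(1+O(n^{-c}))(1+U_{ij}).$$
Since $V_{ji}\ge n^{\Delta-C\theta}$, the partner $j$ is not in $J_i$. So (10) gives the lower bound in (b). Consequently $\mu_T=(1+O(n^{-c}))\hat\mu_T$, where
$$\hat\mu_T=\frac12\Big\{\frac{(1+U_{ij})^\alpha}{V_{ji}}+\frac{(1+U_{ji})^\alpha}{V_{ij}}\Big\}.$$
Together with (4), these formulas prove (c).

If $\alpha>0$, shifting $(\xi_i,\xi_j,\tilde y_{ij})$ by $(-u,-u,u)$ multiplies $\hat\mu_T$ by exactly $n^{-\alpha\beta_nu}$. If $\alpha=0$, shifting by $(0,0,u)$ multiplies it by $n^{-\beta_nu}$. By the density bound, a given pair is a trap with $\log\hat\mu_T$ in a prescribed interval of length $\delta$ with probability at most $n^{-2+C\theta}\delta$. Disjoint pairs are independent. A union bound with $\delta=n^{-C'\theta}$ and $C'$ large proves (d), since the error $n^{-c}$ is smaller than $\delta$ for small $\theta$.

For (e), take a small box strictly inside the ellipse and arbitrarily close to $(\xi^*,y^*)$. Count the pairs with $d_{ij}\le h$ for which both $(\xi_i,y_{ij})$ and $(\xi_j,y_{ij})$ lie in the box. The mean count tends to infinity. By rotation invariance, its relative variance is at most the reciprocal of its mean plus $C/(n\pi_0)$, where $\pi_0$ is the probability of the $\xi$-interval. Here $n\pi_0\to\infty$, because $|\xi^*|<1$. So there are three disjoint traps with $\mu_T\le n^{-\Delta+o(1)}$. On the span of their indicators, the Rayleigh quotient is at most $2\max\mu_T$.

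For singletons, the same steps apply with density bound $n^{-1+C\theta}$ and $\hat\mu_T=nb_i$, whose logarithm is affine in $\xi_i$. Existence follows from a binomial count. ∎

Lemma 6(b) and (13) give $\lambda_2\ge n^{-\Delta-C\epsilon}$. Since $\epsilon$ is arbitrary, $\lambda_2,\lambda_3=n^{-\Delta+o(1)}$.

Let $f$ be an eigenvector for $\lambda\in\{\lambda_2,\lambda_3\}$, normalized by $\mathcal E(f)=1$. Then $\sum m_if_i=0$ and $\sum m_if_i^2=1/\lambda$. Put $f^0=N^{-1}\sum_A\bar f_A$ and $g=f-f^0$. By (13) and Lemma 6,
$$|\bar g_A|\le C/h,\qquad(f^0)^2\le n^{\Delta+C\epsilon},\qquad\sum_i\nu_ig_i^2\le n^{\Delta-c\theta^2}.\tag{16}$$

**Step 1: the eigenvector selects one trap.** Let $i\in T$. Then $\kappa_i=w_i\le n^{-3/4}$, because $\gamma\beta\xi-\gamma^2\beta^2/4\le\xi_+^2$. By (14) and (16), $w_ig_i^2\le n^{C\epsilon}$.

For $k\in J_i$, (10) gives $q_{ik}\le n^{-c}\kappa_k$. Therefore
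$$\sum_{k\in J_i}q_{ik}|g_k|\le C\sqrt{w_i}\Big(n^{-c}\sum_k\kappa_ke_k^2\Big)^{1/2}+Cw_i/h\le n^{-c}\sqrt{w_i}.$$
The other edges from $i$ leaving $T$ have total weight at most $n^{-c}w_i$, by (10) and Lemma 7(b). For them, $|g_k|\le|g_k-g_i|+|g_i|$ and Cauchy–Schwarz give the same bound.

By Lemma 6(a), $m(T)\le n^{-c}$. Hence $q(T)(f^0)^2\le n^{C\theta}m(T)\le n^{-c}$. If $T=\{i,j\}$, then also $q(T)(f_i-f_j)^2\le q(T)/q_{ij}\le n^{-c}$.

Let $f_T$ be the $m$-average of $f$ on $T$. Summing $\mathcal Lf=\lambda Mf$ over $T$ now gives
$$\lambda m(T)f_T=q(T)f_T+O\big(n^{-c}\sqrt{q(T)}\big),\qquad\text{so}\qquad|\lambda/\mu_T-1|\sqrt{q(T)}\,|f_T|\le n^{-c}.$$
By Lemma 7(d), every trap except at most one satisfies
$$\max_{i\in T}(|f_i|+|g_i|)\le n^{-c}q(T)^{-1/2}.\tag{17}$$
These traps contribute at most $n^{\Delta-c}$ to $\sum m_ig_i^2$. By (16), the vertices outside all traps contribute at most $n^{\Delta-c\theta^2}$. But $\sum m_ig_i^2\ge1/\lambda=n^{\Delta+o(1)}$. So an exceptional trap $T^*$ exists and carries all but a vanishing fraction of this sum.

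Since $m(T^*)\to0$ and $\sum m_if_i=0$, Cauchy–Schwarz gives $f^0=o(\lambda^{-1/2})$. Thus $M^{1/2}f$ has $1-o(1)$ of its squared norm on $T^*$. This proves localization.

**Step 2: the traps do not cancel.** Localization gives $\sqrt{q(T^*)}\,|f_{T^*}|\ge n^{-C\theta}$, and $f$ has one sign on $T^*$. By (17) and Lemma 7(a),(c), the other traps contribute $o(m(T^*)|f_{T^*}|)$ to $\sum m_i|f_i|$. As $\sum m_if_i=0$, the vertices outside the traps must balance $T^*$. Therefore
$$\sum_im_i|f_i|\le3\sum_i\nu_i|f_i|.\tag{18}$$

**Step 3: the remaining entries are almost constant.** Let $\mathcal H=\mathrm{diag}(\nu)^{-1}\mathcal L$. By Lemma 6(c) and (13), its spectral gap is at least $1/\Theta$, where $\Theta=n^{\Delta-c\theta^2}$. The semigroup $e^{-u\mathcal H}$ is a contraction on $L^1(\nu)$. Also $\min\nu_i\ge n^{-C}$ and $\sum\nu_i\asymp1$.

Let $k_f$ be the $\nu$-mean of $f$. Comparing the $L^1$ and $L^2$ norms shows that, at time $u=C\ell\Theta$,
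$$\|e^{-u\mathcal H}(f-k_f)\|_{L^1(\nu)}\le\tfrac12\|f-k_f\|_{L^1(\nu)}.$$
Contractivity gives $\|f-e^{-u\mathcal H}f\|_{L^1(\nu)}\le u\|\mathcal Hf\|_{L^1(\nu)}=u\lambda\sum_im_i|f_i|$. With (18), we obtain
$$\|f-k_f\|_{L^1(\nu)}\le C\ell\Theta\lambda\|f\|_{L^1(\nu)}\le n^{-c\theta^2}\|f\|_{L^1(\nu)}.$$
Hence $k_f\ne0$ and $\|f-k_f\|_{L^1(\nu)}\le Cn^{-c\theta^2}|k_f|$.

With self-loops, $\nu_i\ge1/(2n)$ outside the traps, so $f_i=(1+o(1))k_f$ for all but $o(n)$ vertices. Without self-loops, the same conclusion follows from Lemma 6(d) and the identity
$$(1-\lambda)f_i-k_f=\sum_j\frac{q_{ij}}{m_i}(f_j-k_f).$$

This holds for both eigenvectors. Thus all but $o(n)$ of the estimates $\hat t_i$ lie within $o(1)$ of a single angle. The empirical law of the true phases converges to the uniform law, so
$$\mathrm{Error}(\hat t,t)^2\longrightarrow\frac1{2\pi}\int_{-\pi}^{\pi}u^2\,du=\frac{\pi^2}3.$$
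This completes the proofs of Theorems 1 and 2. ∎
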